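# Inferring Cascades from $k$ Exact Timestamps in Acyclic Networks: The Exponent Is $2k\pm O(1)$ unless Formula-SAT Has a Faster Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perfect consistent tree, introduced by Zong, Wu, Singh and Yan, explains a partially observed cascade by placing every observed node at a depth equal to its timestamp. We study the cost of finding one in an acyclic network with $n$ nodes and $k$ observations besides the source. (a) For fixed $k$, a most likely perfect tree can be found in time $O(n^{2k+1})$, and in time $O(n^{2k})$ on sparse networks. (b) If, for some $k\ge2$ and $\varepsilon>0$, existence can be decided in time $O(n^{2k-2-\varepsilon})$ on sparse acyclic networks, then satisfiability of Boolean formulas with $N$ variables and length $S$ can be decided in time $2^{(1-\varepsilon')N}S^{O(1)}$ for some $\varepsilon'>0$. (c) With $k$ as the parameter, existence is XNLP-complete on topologically sorted acyclic networks. The hard instances use timestamps of order $n$. None of the results assumes ETH or SETH.

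## I. Introduction

An information cascade is a tree that records who influenced whom. Often only a few of its nodes are observed, each with its time of activation. Zong et al. [1] proposed two ways to complete such data. In a *bounded consistent tree*, each timestamp is an upper bound on the depth of its node. In a *perfect consistent tree*, it is the exact depth.

**Example 1.** Consider the network with edges $(s,u),(s,v),(v,u),(u,y),(u,z)$ and source $s$. Suppose $y$ is observed at time 2 and $z$ at time 3. Each observation has an explanation on its own, and a bounded tree explains both. No perfect tree does, since $y$ needs $u$ to be activated at time 1 and $z$ needs it at time 2.

For perfect trees, [1] shows that existence is NP-complete by a reduction from Hamiltonian path. It then offers a polynomial-time heuristic, which may fail to find a tree that exists. Hamiltonian path is easy in acyclic networks, such as those whose links respect publication order. It is therefore natural to ask how fast an algorithm can be on such networks if it must never fail.

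A search that traces $k$ observations back to the source remembers two numbers for each: where the branch is, and what time it is there. This gives about $n^{2k}$ possibilities. We show that, under a satisfiability hypothesis, nearly all of this cost is necessary.

**Contributions.** All results concern acyclic networks.

(a) For fixed $k$, we give an exact algorithm that runs in time $O(n^{2k})$ on sparse networks (Theorem 1, Section II). It adapts a classical pebbling argument.

(b) Our main result is that time $O(n^{2k-2-\varepsilon})$, for any single $k\ge2$, would give an exponential improvement over exhaustive search for Formula-SAT (Theorem 2, Sections III and IV). The bound concerns existence, so it applies to every approximation ratio. The proof uses the $k$ branches of the tree to store $2k-2$ numbers of almost $\log_2 n$ bits each. Of these, $k-2$ are stored in positions and $k$ in elapsed times.

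(c) The same construction shows that existence is XNLP-complete with parameter $k$, when the input is topologically sorted (Theorem 3). In particular, it is W[$t$]-hard for every $t$.

**Related work.** We group earlier work by topic.

*Cascade reconstruction.* Xiao et al. [2] study trees that respect the order of the timestamps. Asher et al. [3] study Steiner trees made of shortest paths. For bounded consistent trees, the Dreyfus–Wagner method [4] on the time-expanded network finds an optimum in time $3^kn^{O(1)}$. The growing exponent is thus a cost of exactness.

*Disjoint paths.* Fortune, Hopcroft and Wyllie [5] find $k$ disjoint paths in an acyclic graph with $m$ edges in time $O(mn^{k-1})$. Cao, Qi and Wang [6] recently obtained randomized time $O(m+n^{k-0.62})$ for $k\ge3$. Slivkins [7] proved W[1]-hardness, and Chitnis [8] excluded exponent $o(k)$ under ETH.

The closest quantitative bound we know is due to Akmal, Vassilevska Williams and Wein [9]. They reduce $k$-Clique to $k$ disjoint shortest paths in an unweighted acyclic graph of quadratic size. Under the $k$-Clique hypothesis this gives an exponent of at most about $0.4k$, which transfers to perfect trees by Lemma 1 below. We obtain $2k-2$, under a different hypothesis.

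*Borrowed tools.* Our test gadget adapts the two-row gadget of [7]. Potechin and Shallit [10] encode a choice in the length of a path. Lemma 3 is Behrend's construction [11], which Abboud et al. [12] used to force repeated choices to agree. Reductions from formulas and branching programs follow [13]. What we add is the combination of a single guard path, which its timestamp forces through arbitrarily many tests, with storage in both the positions and the lengths of the other paths.

*Hypotheses.* Recent manuscripts [14], [15] give subexponential algorithms for CNF formulas of each fixed width, refuting ETH and hence SETH; see [16]. To our knowledge they do not affect the following hypothesis, which concerns formulas of unrestricted length and depth.

> **Formula-SAT hypothesis.** There is no $\varepsilon>0$ such that satisfiability of formulas over $\wedge,\vee,\neg$ with $N$ variables and length $S$ can be decided in time $2^{(1-\varepsilon)N}S^{O(1)}$.

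## II. Perfect Trees in Acyclic Networks

We write $[M]=\{0,\dots,M-1\}$. Disjoint paths share no node.

**Networks and observations.** A network is a directed graph $G$ with $n$ nodes, $m$ edges and a probability $f(e)$ on each edge. A partial observation is a set
$$X=\{(s,0),(v_1,t_1),\dots,(v_k,t_k)\},$$
where $s$ is the source. Let $t_{\max}=\max_i t_i$.

**Perfect trees.** A *perfect consistent tree* is a subtree of $G$, directed away from $s$, in which each $v_i$ has depth exactly $t_i$. Its weight is the sum of $-\log f(e)$ over its edges, so minimum weight means maximum likelihood in the sense of [1]. We denote by PCT the problem of deciding whether such a tree exists. We may assume that the observed nodes are distinct and that $1\le t_i<n$.

**Theorem 1.** *Fix $k\ge1$. In an acyclic network, one can find a minimum-weight perfect consistent tree, or report that none exists, in time $O((n+m)\,n^{k-1}t_{\max}^{k})$. This is $O(n^{2k+1})$ in general and $O(n^{2k})$ when $m=O(n)$.*

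**Algorithm.** We run the pebbling game of [5] backwards, with a time on each pebble. Fix a topological order. A *configuration* is a set of at most $k$ pairs $(v,\tau)$ with distinct nodes $v\ne s$ and $1\le\tau\le t_{\max}$.

A *move* removes the pair $(v,\tau)$ whose node is last in the order, chooses an edge $(u,v)$, and pays its weight. It must obey two rules.

1. If $u=s$, then $\tau=1$.
2. If $u\ne s$, then $\tau\ge2$ and the configuration has no pair $(u,\tau')$ with $\tau'\ne\tau-1$. The pair $(u,\tau-1)$ is inserted unless it is already present.

The algorithm finds a cheapest sequence of moves from $X\setminus\{(s,0)\}$ to the empty configuration and returns the chosen edges.

*Correctness.* The removed nodes strictly decrease in the topological order, so each receives exactly one parent. A node removed with time $\tau$ has parent $s$ if $\tau=1$. Otherwise its parent is later removed with time $\tau-1$. The chosen edges therefore form a perfect tree.

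Conversely, take a perfect tree and repeatedly delete unobserved leaves. This does not increase its weight. Its parent edges then define legal moves that pay for each edge once.

*Complexity.* There are at most $(nt_{\max}+1)^k$ configurations. A move is determined by an edge, a time and at most $k-1$ other pairs, so there are at most $mt_{\max}(nt_{\max}+1)^{k-1}$ moves. The graph of moves is acyclic, so a cheapest sequence can be found in time linear in its size. ∎

## III. Cascades as Register Programs

We next show that a perfect tree can carry out a long nondeterministic computation with few observations.

**Register programs.** Fix positive integers $w$ and $M$. A *value* is a pair $(\sigma,x)\in\Omega=[w]\times[M]$. We call $\sigma$ its *state* and $x$ its *word*.

A program has registers $1,\dots,K$, counters $0,\dots,K$, and nonnegative integer *targets* $z_0,\dots,z_K$. A run starts with arbitrary values in the registers and zero in the counters. It executes a fixed list of $J\ge1$ instructions of the following kinds. In them, $c$ is a table that assigns a nonnegative integer *charge* to each word.

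- $\mathsf{map}(i,g)$ applies the partial function $g:\Omega\to\Omega$ to register $i$. It fails where $g$ is undefined.
- $\mathsf{forget}(i)$ replaces the state of register $i$ by an arbitrary state, keeping the word.
- $\mathsf{pay}(i,c)$ adds $c(x)$ to counter $i$, where $x$ is the word of register $i$. It then replaces that word by an arbitrary word, keeping the state.
- $\mathsf{test}(I,c)$, for a nonempty set $I$ of registers, fails unless they all hold the same value $(\sigma,x)$. It adds $c(x)$ to counter 0.

A run *accepts* if no instruction fails and each counter ends at its target. No instruction can inspect a counter.

**Proposition 1.** *Given a program whose charges and targets are at most $Z$, one can construct an acyclic PCT instance with*
$$k=K+1,\qquad n=O\big(K^3J^2w(M+Z)\big),\qquad m\le2n$$
*that has a perfect tree if and only if the program has an accepting run. The construction time is linear in the bound on $n$, up to logarithmic factors.*

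The number of observations does not depend on $J$. We prove the proposition in two steps.

### A. From paths to trees

**Lemma 1.** *Let $H$ be an acyclic graph with distinct nodes $a_0,b_0,\dots,a_K,b_K$, and let $\lambda_0,\dots,\lambda_K$ be positive integers. Put $\Gamma=1+\max\{|E(H)|,\lambda_0,\dots,\lambda_K\}$. By adding $O(K^2\Gamma)$ nodes, one obtains an acyclic PCT instance with $k=K+1$ and $m\le 2n$. It has a perfect tree if and only if $H$ has disjoint $a_i$–$b_i$ paths of lengths exactly $\lambda_i$, for $0\le i\le K$.*

*Proof.* Add a source $s$ and, for each $i$, a new path of length $(i+1)\Gamma$ from $s$ to $a_i$. Observe $b_i$ at time $(i+1)\Gamma+\lambda_i$. Disjoint paths of the prescribed lengths form a perfect tree together with the new paths.

Conversely, every path inside $H$ is shorter than $\Gamma$. In a perfect tree, the path to $b_i$ must therefore begin with the new path to $a_i$ and continue for exactly $\lambda_i$ edges in $H$. Tree paths that leave the root by different edges share only the root.

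Finally, the new paths have fewer than $n$ edges in total, and $|E(H)|<\Gamma<n$. ∎

### B. From programs to paths

We build a graph $H$ in which path $i\ge1$ follows the value of register $i$. Path 0, the *guard*, enforces the tests. Edges have length 1 unless stated otherwise. At the end, longer edges are subdivided into unit edges, which preserves lengths and disjointness.

**Ports.** For each register $i$, each $0\le j\le J$ and each $\omega\in\Omega$, create a *port* $p_i^j(\omega)$. Add all edges $a_i\to p_i^0(\omega)$ and $p_i^J(\omega)\to b_i$.

*Stage* $j$ joins the ports of index $j-1$ to those of index $j$. A register that instruction $j$ does not name gets the edges $p_i^{j-1}(\omega)\to p_i^j(\omega)$. The other registers are wired as follows.

**One-register instructions.**

- For $\mathsf{map}(i,g)$, add $p_i^{j-1}(\omega)\to p_i^j(g(\omega))$ wherever $g$ is defined.
- For $\mathsf{forget}(i)$, create a node $h_x$ for each word $x$. Add $p_i^{j-1}(\sigma,x)\to h_x$ and $h_x\to p_i^j(\sigma,x)$ for all $\sigma$.
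- For $\mathsf{pay}(i,c)$, create a path $h_{\sigma,Z}\to\dots\to h_{\sigma,0}$ for each state $\sigma$. Add $p_i^{j-1}(\sigma,x)\to h_{\sigma,c(x)}$ and $h_{\sigma,0}\to p_i^j(\sigma,x)$ for all $x$.

In each case, the routes across the stage realize exactly the allowed changes of value. Their lengths are $1$, $2$ and $2+c(x)$, respectively.

**Tests.** Consider $\mathsf{test}(I,c)$ with $I=\{i_1,\dots,i_r\}$, and put $U=wM$. List the values as $\omega_0,\dots,\omega_{U-1}$ so that the charges of their words satisfy $c_0\le\dots\le c_{U-1}$. Create an upper and a lower path,
$$e\to u_0\to u_1\to\dots\to u_{rU},\qquad \ell_1\to\ell_2\to\dots\to\ell_{rU+1}.$$
For $1\le\pi\le rU$, $\alpha\in[U]$ and $1\le\nu\le r$, add

- *rungs* $u_\pi\to\ell_\pi$;
- *jumps* $u_{r\alpha}\to\ell_{r\alpha+r+1}$;
- *entries* $p_{i_\nu}^{j-1}(\omega_\alpha)\to u_{r\alpha+\nu}$;
- *exits* $\ell_{r\alpha+\nu}\to p_{i_\nu}^{j}(\omega_\alpha)$.

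Give $e\to u_0$ length $1+c_0$. For $1\le\alpha<U$, give $u_{r\alpha-1}\to u_{r\alpha}$ length $1+c_\alpha-c_{\alpha-1}$. The route from $e$ to $\ell_{rU+1}$ through jump $\alpha$ then has length
$$(1+r\alpha+c_\alpha)+1+(rU-r\alpha-r)=r(U-1)+2+c_\alpha.\tag{1}$$

**Connectors.** Let $\Lambda$ be one more than the total length of all edges so far, and let $\theta$ be the number of tests. Add $\theta+1$ *connectors*, which are edges of length $\Lambda$. They lead from $a_0$ to the node $e$ of the first test, from the last lower node of each test to the node $e$ of the next, and from the last lower node of the final test to $b_0$. If $\theta=0$, the single connector is $a_0\to b_0$.

Each stage is acyclic, and all other edges lead forward. Hence $H$ is acyclic.

**Prescribed lengths.** The *base length* of a register in a stage is 1 if the register is idle or mapped, 2 for $\mathsf{forget}$ or $\mathsf{pay}$, and 3 for a test. For $i\ge1$, let $\lambda_i$ be $2+z_i$ plus the sum of the base lengths of register $i$. Let
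$$\lambda_0=(\theta+1)\Lambda+\sum_{\mathsf{test}(I,c)}\big(|I|(U-1)+2\big)+z_0 .$$

**Lemma 2.** *$H$ has disjoint $a_i$–$b_i$ paths $P_i$ of lengths $\lambda_i$, for $0\le i\le K$, if and only if the program has an accepting run.*

*Proof.* Given an accepting run, route each $P_i$ with $i\ge1$ through the ports of the successive values of register $i$. In a test with common value $\omega_\alpha$, the path of $i_\nu$ uses its entry, the rung at $r\alpha+\nu$, and its exit. The guard uses every connector, and takes jump $\alpha$ in this test. It thereby avoids the upper and lower nodes with indices $r\alpha+1,\dots,r\alpha+r$. So the paths are disjoint. Their lengths are as prescribed, by (1) and because the counters reach their targets.

Conversely, suppose that the paths exist.

*The guard visits every test.* A path that misses a connector has length at most $\theta\Lambda+(\Lambda-1)<\lambda_0$. So $P_0$ uses every connector. In each test it therefore travels from $e$ to $\ell_{rU+1}$. It cannot take an exit on the way, because no path returns from a port to an earlier stage. Hence it uses exactly one rung or jump, say $u_\mu\to\ell_{\mu'}$, and it contains
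$$u_0,\dots,u_\mu\quad\text{and}\quad\ell_{\mu'},\dots,\ell_{rU+1}.\tag{2}$$
By disjointness, no other path uses a connector. Each other path thus crosses every stage.

*The other paths execute the program.* We show by induction on $j$ that each $P_i$ with $i\ge1$ visits a port $p_i^j(\cdot)$ of its own register, and that the values at these ports form a run of the first $j$ instructions without failure. This is immediate for $j=0$, for idle registers and for one-register instructions.

Consider a test. By induction, $P_{i_\nu}$ enters at a node $u_{\pi_\nu}$ with $\pi_\nu\equiv\nu\pmod r$. It leaves by the exit at some node $\ell_{\pi'_\nu}$. Indices never decrease inside the gadget, so (2) gives
$$\mu<\pi_\nu\le\pi'_\nu<\mu'.$$
Thus $\mu\ne\mu'$, and the guard took a jump, with $\mu=r\alpha$ and $\mu'=r\alpha+r+1$ for some $\alpha$. The congruence forces $\pi_\nu=r\alpha+\nu$. So all tested registers hold $\omega_\alpha$.

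The $r$ indices $\pi'_\nu$ are distinct and lie in $\{r\alpha+1,\dots,r\alpha+r\}$. They therefore have the same sum as the $\pi_\nu$. Since $\pi'_\nu\ge\pi_\nu$, equality holds for every $\nu$. Each path thus returns to its own register with the same value, after exactly three edges. This completes the induction.

*The counters reach their targets.* For $i\ge1$, the length of $P_i$ is $\lambda_i-z_i$ plus the final value of counter $i$. By (1), the same holds for $i=0$. So the run accepts. ∎

*Proof of Proposition 1.* The edges of one stage have total length $O(Kw(M+Z))$. Hence $\Lambda=O(KJw(M+Z))$. After subdivision, the size of $H$ and all the $\lambda_i$ are $O(KJ^2w(M+Z))$. Now apply Lemmas 2 and 1. Apart from sorting the charges, the construction only writes out the graph. ∎

## IV. Timestamps as Memory

In the *$q$-Orthogonal Vectors* problem, we are given $q$ lists of $M$ vectors in $\{0,1\}^D$. We ask whether one vector can be chosen from each list so that every coordinate is zero in some chosen vector.

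**Theorem 2.** *Fix $k\ge2$ and $\varepsilon>0$. Suppose that PCT with $k$ observations besides the source can be decided in time $O(n^{2k-2-\varepsilon})$ on acyclic networks with $m\le2n$. Then, for some $\varepsilon'>0$:*

*(a) satisfiability of formulas with $N$ variables and length $S$ can be decided in time $2^{(1-\varepsilon')N}S^{O(1)}$; and*

*(b) $(2k-2)$-Orthogonal Vectors can be solved in time $M^{2k-2-\varepsilon'}D^{O(1)}$.*

The registers alone hold only $k-1$ words, so we must also store words in the counters. Since a counter cannot be inspected, the program guesses its word whenever the word is needed. One equation, checked by the timestamp, will force all the guesses to agree.

### A. Checking many guesses with one sum

**Lemma 3** (after Behrend [11]). *Fix $d\ge1$. For $M\ge2$ and $L\ge1$, there are an integer $B=O(L^dM^{1+2/d})$ and an explicit map $\beta:[M]\to\{0,\dots,B\}$ such that, for $1\le\rho\le L$,*
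$$\sum_{j<\rho}\beta(y_j)=(\rho-1)\,\beta(y_\rho)\quad\Longleftrightarrow\quad y_1=\dots=y_\rho.\tag{3}$$

*Proof.* Put $Q=\lceil M^{1/d}\rceil$ and $R=LQ$. Let $\bar y\in[Q]^d$ be the vector of base-$Q$ digits of $y$, and define
$$\beta(y)=\sum_{i=0}^{d-1}\bar y(i)\,R^i+\|\bar y\|^2R^d,\qquad B=dQ^2R^d.$$
Suppose that the equation in (3) holds. Since $(\rho-1)(Q-1)<R$, neither side has a carry in its lowest $d$ base-$R$ positions. Therefore
$$\sum_{j<\rho}\bar y_j=(\rho-1)\bar y_\rho\quad\text{and}\quad\sum_{j<\rho}\|\bar y_j\|^2=(\rho-1)\|\bar y_\rho\|^2.$$
Expanding the squares gives $\sum_{j<\rho}\|\bar y_j-\bar y_\rho\|^2=0$, so the $y_j$ are equal. The other direction is immediate. ∎

### B. Simulating a branching program

An *oblivious branching program* of width $w$ and length $L$ has $q$ variables over $[M]$, a start state in $[w]$, and an accepting state in $[w]$. Step $j$ reads a variable that is fixed in advance. If the current state is $\sigma$ and that variable equals $x$, the new state is $\delta_j(\sigma,x)$, where $\delta_j$ is a given table. The branching program is *satisfiable* if some assignment ends in the accepting state.

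**Proposition 2.** *Fix $k\ge2$ and $d\ge1$. Satisfiability of an oblivious branching program with $2k-2$ variables over $[M]$, where $M\ge2$, reduces to one acyclic PCT instance with $k$ observations besides the source, $m\le2n$, and*
$$n=O\big(w\,L^{d+3}M^{1+2/d}\big).$$
*The reduction takes time linear in this bound, up to logarithmic factors.*

*Proof.* Put $K=k-1$. Assign one variable to each of the registers $1,\dots,K-1$ and one to each of the counters $0,\dots,K$. This places all $2K$ variables. Register $K$ carries the state of the branching program, and its word is scratch space.

*Merging.* For distinct registers $i,i'$, define
$$\mathsf{merge}(i,i'):\qquad\mathsf{forget}(i);\ \ \mathsf{pay}(i',0);\ \ \mathsf{test}(\{i,i'\},0).$$
This sequence can always succeed. Whenever it does, both registers end with the old word of $i$ and the old state of $i'$. No counter changes.

*Charges.* Suppose that the variable of a counter is read $\rho\ge1$ times. Its first $\rho-1$ reads use the charge $c(y)=\beta(y)$, and its last read uses $c(y)=(\rho-1)(B-\beta(y))$. Its target is $(\rho-1)B$. A counter whose variable is never read has target 0.

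*The program.* The first instruction applies to register $K$ the identity map restricted to values with the start state. The last does the same with the accepting state. In between, we translate the steps in order. For step $j$, put $g(\sigma,x)=(\delta_j(\sigma,x),x)$ and use the following table.

| Variable read is assigned to | Instructions |
|---|---|
| register $i<K$ | $\mathsf{merge}(i,K);\ \mathsf{map}(K,g)$ |
| counter $0$ | $\mathsf{pay}(K,0);\ \mathsf{map}(K,g);\ \mathsf{test}(\{K\},c)$ |
| counter $K$ | $\mathsf{pay}(K,0);\ \mathsf{map}(K,g);\ \mathsf{pay}(K,c)$ |
| counter $i$, $1\le i<K$ | $\mathsf{merge}(i,K);\ \mathsf{pay}(i,0);\ \mathsf{map}(i,g);\ \mathsf{pay}(i,c);\ \mathsf{merge}(K,i)$ |

*Correctness.* Suppose that before a step register $K$ has state $\sigma$, and each register $i<K$ has word $x_i$. The first row changes that state to $\delta_j(\sigma,x_i)$. Each other row guesses an arbitrary word $y$, changes the state to $\delta_j(\sigma,y)$, and adds $c(y)$ to the relevant counter.

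All rows preserve the words $x_i$. In the last row, the first merge saves $x_i$ in register $K$ and passes $\sigma$ to register $i$. Register $i$ then guesses $y$, updates the state and pays. The second merge restores $x_i$ and returns the new state to register $K$.

Runs without failure thus correspond exactly to accepting computations in which a counter variable may take a different value at each read. By (3), a counter reaches its target exactly when all its guesses agree. So an accepting run exists if and only if the branching program is satisfiable.

*Complexity.* There are $J\le9L+2$ instructions. All charges and targets are at most $Z=LB=O(L^{d+1}M^{1+2/d})$. Proposition 1 gives the stated size and time. ∎

### C. Proof of Theorem 2

Put $q=2k-2$. We may assume $\varepsilon<1$, so that $q-\varepsilon>1$. Take $d=\lceil4q/\varepsilon\rceil$. Then
$$(1+2/d)(q-\varepsilon)\le q-\varepsilon/2.$$
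By Proposition 2, the assumed algorithm decides satisfiability of oblivious branching programs with $q$ variables in time
$$M^{q-\varepsilon/2}(wL)^{O(1)},\tag{4}$$
including the time of the reduction.

(a) Split the $N$ Boolean variables into $q$ blocks of size at most $\lceil N/q\rceil$. Regard each block as one variable over $[M]$, where $M=2^{\lceil N/q\rceil}$. Push all negations to the leaves and number the leaves from left to right.

Evaluate the formula from left to right, skipping a subformula when the value of its parent is already known. After leaf $j$ is evaluated, its index and truth value determine either the final answer or the next leaf to evaluate, which lies to its right.

Take as states the leaves and the two answers, and start at leaf 1. Step $j$ reads the block that contains the variable of leaf $j$. It advances the evaluation if the state is $j$, and otherwise leaves the state unchanged. This branching program has $L\le S$ and $w\le S+2$. So (4) is at most $2^{(1-\varepsilon/(2q))N}S^{O(1)}$.

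(b) Let variable $i$ select a vector from list $i$. For each coordinate, read all $q$ variables and remember whether a zero has appeared. If none has after the $q$th read, enter a permanent rejecting state. Otherwise return to the start state, which is also the accepting state. This gives $w=3$ and $L=qD$, and (4) is the required bound. ∎

The reduction is deterministic and makes one call, so Theorem 2 also holds with bounded-error randomized algorithms on both sides.

**Corollary 1.** *Assume the Formula-SAT hypothesis, and fix $k\ge2$ and $\varepsilon>0$. On acyclic networks with $m\le2n$ and $f\equiv1/2$, no $O(n^{2k-2-\varepsilon})$-time algorithm can*

*(a) return a perfect tree, of any weight, whenever one exists; or*

*(b) approximate, within any finite multiplicative factor, the probability that an independent cascade activates each $v_i$ exactly at time $t_i$.*

*Proof.* Either algorithm would decide PCT. For (a), run it with a time limit and check its output. For (b), the probability is positive exactly when a perfect tree exists. Indeed, a cascade that matches the observations is such a tree. Conversely, with positive probability the successful transmissions are precisely the edges of a given perfect tree. ∎

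### D. The number of observations as a parameter

XNLP is the class of problems with parameter $k$ that can be solved nondeterministically in time $F(k)n^{O(1)}$ and space $F(k)\log n$, for a computable function $F$.

**Theorem 3.** *On acyclic networks whose nodes are listed in topological order, PCT with parameter $k$ is XNLP-complete under parameterized logspace reductions. In particular, it is W[$t$]-hard for every $t$.*

*Proof.* For membership, guess the moves of Section II. There are at most $n$ moves, and a configuration takes $O(k\log n)$ bits.

For hardness, we use Chained Multicolored Clique. Its input is a graph whose vertex set $V$ is partitioned into layers and colored with $\kappa$ colors. One must choose a vertex of each color in each layer, so that any two chosen vertices in equal or consecutive layers are adjacent. Bodlaender et al. [17] prove that this problem is XNLP-complete with parameter $\kappa$, and that XNLP-hardness implies W[$t$]-hardness for all $t$.

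Let both states and words range over $V$, and let all charges and targets be zero. Use one register for each pair of a color and a layer parity, and a scratch register $K=2\kappa+1$.

Process the layers in order. For each color, guess a word in its register by $\mathsf{pay}(\cdot,0)$, and check its layer and color by a restricted identity map. Then, for every two distinct registers $i,i'$ holding vertices of this layer or the preceding one, execute
$$\mathsf{merge}(i,K);\ \ \mathsf{map}\big(K,(\sigma,x)\mapsto(x,x)\big);\ \ \mathsf{merge}(i',K);\ \ \mathsf{map}(K,g_E),$$
where $g_E$ is the identity restricted to adjacent pairs. This preserves the words of $i$ and $i'$, and it can succeed exactly when they are adjacent.

The program accepts exactly on yes-instances. Proposition 1 turns it into a PCT instance with $k=2\kappa+2$. All indices and lengths are polynomially bounded. The instance can therefore be written in topological order, stage by stage, in logarithmic space. ∎

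## V. Conclusion

Table I summarizes the results. Under the Formula-SAT hypothesis, any replacement for the heuristic of [1] that always finds an existing perfect tree has exponent at least $2k-2$, even on sparse acyclic networks. Exponent $2k$ suffices there to find the most likely tree. By Lemma 2, the lower bound also holds for $k$ disjoint paths of prescribed lengths, whereas exponent $k$ suffices on sparse acyclic graphs when lengths are free [5].

| Acyclic networks | Upper bound (optimal tree) | Lower bound (existence) |
|---|---|---|
| fixed $k\ge2$, $m\le2n$ | $O(n^{2k})$ | no $O(n^{2k-2-\varepsilon})$, under the Formula-SAT hypothesis |
| fixed $k\ge2$, any $m$ | $O(n^{2k+1})$ | the same |
| parameter $k$ | $n^{O(k)}$ | XNLP-hard |

*Table I. Perfect consistent trees with $k$ observations besides the source.*

Two questions remain open. The bounds for sparse networks differ by a factor of about $n^2$. Also, our instances use timestamps of order $n$, so they do not determine the best running time for much shallower cascades.
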